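# Minimax Rates for Pooling Quantile Association Curves on Estimated Percentile Scales with Discrete Covariates

Claude

*Autonomous unpublished manuscript*

## Abstract

Traits that share an age-varying association with a predictor can be pooled once they are expressed as age-specific percentiles. We determine how much accuracy pooling can deliver when these percentile scales must be estimated. Suppose that $K$ responses are measured on the same $n$ participants, and that age and covariates are recorded for $N\ge n$ participants. We assume discrete covariates, conditionally independent responses, $K$ at most polynomial in $n$, and densities bounded away from zero. We also assume Hölder smoothness $\beta>0$ in age and $\gamma>1$ in the response. The shared curve can then be estimated with mean integrated squared error of order $n_{\rm eff}^{-2\beta/(2\beta+1)}$, where
$$
n_{\rm eff}=\min\{nK,\ N,\ n^{\gamma}(\log n)^{\gamma(\beta+1)/\beta},\ n^{2\beta+1}\}.
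$$
This rate is minimax, including the logarithm, when the predictor takes at least three values, of both signs. If the scales are known and the adjustment coefficients are common, the two middle terms disappear. Unknown scales therefore impose two limits. Without a larger covariate sample, additional responses do not improve the worst-case rate. With an unlimited covariate sample, the improvement still stops, even if all responses have the same rank distribution.

## 1 Introduction

Modern cohorts record hundreds or thousands of traits for each participant. When several traits have the same association with a genetic predictor, it is natural to estimate that association from all of them together. How much can be gained, and when does measuring another trait stop helping?

Wang, Ma and Wei (2026) introduced a framework in which this question is precise. They replace each response by its percentile among people of the same age and fit a varying-coefficient quantile regression. Responses with the same coefficient curve form a group. For a fixed number of responses, they prove consistent grouping and show that estimating the percentiles preserves the usual nonparametric rate. They name large phenotype collections as an open direction. With a fixed number of responses, the benefit of pooling is hidden in a constant, so their theory does not measure it.

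Two features matter when the number of responses grows. First, a percentile refers to a population, and every response relies on the same information about the composition of that population. Second, each new response brings its own unknown scale, which is a function of both age and response value. Averaging over responses reduces the variance caused by estimating these scales. It need not reduce the bias.

Regression on estimated conditional ranks also appears in placement-value and covariate-adjusted ROC analysis (Pepe and Cai, 2004; Janes and Pepe, 2009) and in conditional copula estimation (Portier and Segers, 2018). That work concerns a fixed number of scales. A growing number of scales creates an incidental parameter problem (Neyman and Scott, 1948). For panel quantile regression with a scalar effect per unit, Kato, Galvao and Montes-Rojas (2012) and Galvao, Gu and Volgushev (2020) give conditions under which particular estimators have negligible bias. Volgushev, Chao and Cheng (2019) determine how many quantile fits can be averaged in distributed estimation. Here the incidental parameters are functions, they define the target, and we seek limits that apply to every estimator.

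We find the minimax rate for the shared curve up to constants, for every smoothness $\beta>0$ in age and $\gamma>1$ in the response. The setting has discrete covariates, such as a centered genotype, and polynomially many conditionally independent responses with densities bounded away from zero. The lower bounds need a predictor with at least three values, of both signs. They hold with the groups known, so they apply to every grouping procedure and to every larger model.

The estimator uses a recursive correction that removes bias down to the smallest possible order without increasing the order of the variance. Polynomial approximation and moment-matching priors come from work on nonsmooth functionals (Lepski, Nemirovski and Spokoiny, 1999; Cai and Low, 2011; Han, Jiao and Mukherjee, 2020). Retaining only selected products of resolution levels follows Kerkyacharian and Picard (1996) and Robins et al. (2008). Estimating different factors on different folds follows Newey and Robins (2018).

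Section 2 constructs the estimator, Section 3 states the results, and Section 4 discusses their scope. The Supplementary Material contains the conditions and all proofs.

## 2 Pooled Estimation of a Shared Curve

We express the shared curve through quantities that can be estimated one response at a time. We estimate these quantities with very small bias and then average them.

### 2.1 Conditional-Rank Target

Participant $i$ has age $T_i\in[0,1]$ and covariates $W_i=(X_i,Z_i)$ in a known finite set $\mathcal X\times\mathcal Z$. The predictor $X_i$ is scalar and takes at least two values. The adjustment vector $Z_i$ includes an intercept. We observe $(W_i,T_i)$ for $i\le N$ and responses $Y_{i1},\ldots,Y_{iK}\in[0,1]$ for $i\le n$. The case $N=\infty$ means that the law of $(W,T)$ is known.

Let $p(w\mid t)=\Pr(W=w\mid T=t)$, and let $F_k(y\mid w,t)$ be the conditional distribution function of response $k$. Its percentile scale and conditional rank are
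$$
F_{0k}(y\mid t)=\sum_w p(w\mid t)F_k(y\mid w,t),\qquad R_{ik}=F_{0k}(Y_{ik}\mid T_i).
$$
For a fixed $\tau\in(0,1)$, we consider one group in the model of Wang, Ma and Wei (2026):
$$
Q_{R_k}(\tau\mid w,t)=x\alpha(t)+z^\top\xi_k,\qquad w=(x,z),\quad k=1,\ldots,K. \tag{2.1}
$$
Section 3.4 allows several unknown groups.

Let $q_k(w,t)$ be the $\tau$th quantile of $F_k(\cdot\mid w,t)$. Quantiles commute with increasing maps, so
$$
Q_{R_k}(\tau\mid w,t)=\sum_{w'}p(w'\mid t)\Theta_k(w,w',t),\qquad
\Theta_k(w,w',t)=F_k\{q_k(w,t)\mid w',t\}.
$$
Fix $w_0=(x_0,z)$ and $w_1=(x_1,z)$ with $x_0\ne x_1$, and put $\bar\Theta=K^{-1}\sum_k\Theta_k$. Then
$$
\alpha(t)=\frac1{x_1-x_0}\sum_{w'}p(w'\mid t)\{\bar\Theta(w_1,w',t)-\bar\Theta(w_0,w',t)\}. \tag{2.2}
$$

### 2.2 Local Fits and a First-Order Correction

Fix $t,k,w,w'$ and write
$$
F=F_k(\cdot\mid w,t),\qquad G=F_k(\cdot\mid w',t),\qquad q=F^{-1}(\tau),\qquad\Theta=G(q).
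$$
We also allow the known function $G(y)=y$, estimated by itself. In that case the construction estimates $q$.

Consider a set of $m$ participants and a bandwidth $u$. Its *window* at $w$ consists of the members with $W_i=w$ and $|T_i-t|\le u$. Let $B(s)=(1,s,\ldots,s^{\lceil\beta\rceil-1})^\top$ and $B_i=B\{(T_i-t)/u\}$. For a large constant $C_1$, call the window *regular* if it has at most $C_1mu$ members and $\sum_iB_iB_i^\top\succeq muI/C_1$. On a regular window, define
$$
\widehat F_u(y)=\sum_i\omega_i\mathbf 1(Y_{ik}\le y),\qquad
\omega_i=B(0)^\top\Big(\sum_jB_jB_j^\top\Big)^{-1}B_i.
$$
Define $\widehat G_u$ in the same way at $w'$.

Smoothness $\gamma>2\beta+1$ does not improve the final rate. In constructing and analyzing the estimator, we therefore replace $\gamma$ by $\min(\gamma,2\beta+1)$. Set
$$
L=\log n,\qquad \nu=\min(\gamma-1,1),\qquad h_*=n^{-1/(2\beta+1)}.
$$
Let $r$ be the largest power of two not exceeding $h_*^{-\nu/4}$. All bandwidths are also powers of two. Let $h=h_m$ be the largest one not exceeding $(L/m)^{1/(2\beta+1)}$, and put
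$$
\delta=h^\beta,\qquad \phi_m=(\delta/L)^\gamma.
$$

For $\max(\phi_m^{1/\beta},1/m)\le u\le h$, we construct an estimator $\widetilde\Theta(u)$. Split the $m$ participants by their indices into four nearly equal parts.

On the first part, compute $\widehat F_h$ and $\widehat G_h$. Let $\widehat q$ minimize $|\widehat F_h-\tau|$ on $\{0,1/n,\ldots,1\}$. Let $\widehat\rho$ be the ratio of the increments of $\widehat G_h$ and $\widehat F_h$ over $[\widehat q,\widehat q+\sqrt\delta]$. We truncate this ratio to $[0,C_0^2]$, where $C_0$ is the constant in Section S.1, and use zero if it is undefined.

On the second part, compute
$$
\widehat\Psi=\widehat G_u-\widehat\rho(\widehat F_u-\tau).
$$
Its population version equals $\Theta$ at $q$ and is nearly flat there. If $u\ge h_*/r$, set $\widetilde\Theta(u)=\widehat\Psi(\widehat q)$.

### 2.3 Recursive Bias Correction

For $u<h_*/r$, we also correct for evaluating at $\widehat q$ instead of $q$. We split $\widehat\Psi$ into frequency bands and use a Taylor series in each band. High frequencies have small amplitudes, so they tolerate cruder estimates of the powers of $q-\widehat q$. This keeps the variance small.

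Fix an even Schwartz function $\psi$ whose Fourier transform is real, equals one on $[-1/2,1/2]$, and vanishes outside $[-1,1]$. Put $\psi_1=\psi$ and
$$
\psi_\lambda(y)=\lambda\psi(\lambda y)-(\lambda/2)\psi(\lambda y/2),\qquad\lambda=2,4,8,\ldots.
$$
Let $\chi_0$ be smooth, supported in $(0,1)$, and equal to one near $[\tau/C_0,1-(1-\tau)/C_0]$. This interval contains $q$. Define $\widehat\Psi_\lambda=\psi_\lambda*(\chi_0\widehat\Psi)$ for $\lambda\le\Lambda=c_\Lambda L/\delta$. Sums over $\lambda$ always run over powers of two.

The powers of $q-\widehat q$ are estimated by applying the same construction to $q$ itself, at bandwidths no smaller than $u_+=ru$.

**First power.** Fix $\theta>0$, $\theta\ne1$, with
$$
(\gamma-1)/\beta-1<\theta<(\gamma-1)/\beta. \tag{2.3}
$$
Round $u\lambda^\theta$ down to a power of two, truncate it to $[u_+,h]$, and call the result $u_\lambda$. With $\widetilde q$ computed on the third part, set $M_{\lambda,1}=\widetilde q(u_\lambda)-\widehat q$.

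**Higher powers.** Split the fourth part into $S=\lceil2\log_2n\rceil$ folds. For $j\ge1$, let $\widetilde q_j^{\,s}$ be the estimator of $q$ from fold $s$ at bandwidth $\max(2^{-j}h,u_+)$. Put $\widetilde q_0^{\,s}=\widehat q$ and $\Delta_j^s=\widetilde q_j^{\,s}-\widetilde q_{j-1}^{\,s}$. Let $J_\lambda$ be the least nonnegative integer with
$$
\lambda^{2-\gamma}\delta^2\,2^{-\beta J_\lambda}\le n^{-3\varepsilon}u^\beta. \tag{2.4}
$$
For small $\varepsilon$ we have $2^{J_\lambda}\le n^2$, so $J_\lambda\le S$. For $p\ge2$, set
$$
M_{\lambda,p}=\sum_{\substack{j_1,\ldots,j_p\ge1\\ j_1+\cdots+j_p\le J_\lambda}}\ \prod_{s=1}^p\Delta_{j_s}^s.
$$
This sum is zero for $p>J_\lambda$ and can be computed by truncated polynomial multiplication. The corrected estimator is
$$
\widetilde\Theta(u)=\widehat\Psi(\widehat q)+\sum_{\lambda\le\Lambda}\sum_{p\ge1}\frac{\widehat\Psi_\lambda^{(p)}(\widehat q)}{p!}M_{\lambda,p}. \tag{2.5}
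$$

In both bandwidth ranges, we finally truncate $\widetilde\Theta(u)$ to $[-n^\beta,n^\beta]$. The *depth* of $u$ is the least $i\ge1$ with $u\ge h_*r^{-i}$. Every recursive call has smaller depth, and the depth is bounded because $u\ge1/n$. Section S.2 chooses the small constants $\varepsilon$ and $c_\Lambda$. The latter may depend on the depth.

### 2.4 Pooling across Responses

Start with the smallest bandwidth satisfying
$$
u\ge\max\{(nK)^{-1/(2\beta+1)},\ \phi_n^{1/\beta},\ 1/n\}. \tag{2.6}
$$
Double it until the windows in the second part of the full sample are regular, and call the result $U$. Compute $\widetilde\Theta(U)$ for every response, average over responses, and truncate the average to $[0,1]$.

Estimate $p(w\mid t)$ from all $N$ participants by a local polynomial with bandwidth $N^{-1/(2\beta+1)}$, also truncated to $[0,1]$. Substitution in (2.2) gives $\widehat\alpha(t)$. If no $U\le h_n$ is available, or another required window is irregular, set $\widehat\alpha(t)=0$.

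## 3 Minimax Rates for Shared Curves

Section S.1 states four conditions.

- Condition C1 requires conditionally independent responses, a nondegenerate design, and $K\le n^A$ for an arbitrary fixed $A$.
- Condition C2 requires $F_k$, $p$ and $\alpha$ to be $\beta$-Hölder in age.
- Condition C3 requires $F_k$ to be $\gamma$-Hölder in the response, with density bounded away from zero. Thus $\gamma=2$ means a Lipschitz density.
- Condition C4 is used only for lower bounds. It requires at least three predictor values, of both signs, and a sufficiently large class constant.

All statements hold for sufficiently large $n$. Constants do not depend on $n$, $N$ or $K$.

### 3.1 Bias and Variance for One Response

The corrected estimator has the bias and variance of a linear smoother, although its target is nonlinear.

**Proposition 1 (Bias correction).** *Assume C1–C3. Let $n/L^a\le m\le n$ for a fixed $a$, and let $\max(\phi_m^{1/\beta},1/m)\le u\le h_m$. Conditionally on the ages and covariates, if all windows used are regular, then*
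$$
|\mathbb E\widetilde\Theta(u)-\Theta|\le Cu^\beta,\qquad
\mathbb E\{\widetilde\Theta(u)-\Theta\}^2\le C\{u^{2\beta}+(mu)^{-1}\}.
$$

At the smallest allowed bandwidth, each individual fit is very noisy. Its bias is small enough for averaging to be effective. Section S.2 gives the proof.

### 3.2 The Effective Sample Size

Let $\mathcal P$ be the class of laws satisfying (2.1) and C1–C3. Define
$$
n_{\rm eff}=\min\{nK,\ N,\ n^\gamma(\log n)^{\gamma(\beta+1)/\beta},\ n^{2\beta+1}\}. \tag{3.1}
$$

**Theorem 1 (Estimated percentile scales).** *For every $\beta>0$ and $\gamma>1$,*
$$
\sup_{\mathcal P}\ \sup_{t\in[0,1]}\mathbb E\{\widehat\alpha(t)-\alpha(t)\}^2\le Cn_{\rm eff}^{-2\beta/(2\beta+1)}.
$$
*Under C4, every estimator $\check\alpha$ satisfies*
$$
\sup_{\mathcal P}\mathbb E\int_0^1\{\check\alpha(t)-\alpha(t)\}^2dt\ge cn_{\rm eff}^{-2\beta/(2\beta+1)}.
$$
*The lower bound remains valid if it is known that $z^\top\xi_k=\tau$ for all $z$ and $k$.*

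The next result identifies the terms caused by the unknown scales.

**Theorem 2 (Known percentile scales).** *Assume (2.1) and C1–C4, with $\xi_1=\cdots=\xi_K$. If $F_{01},\ldots,F_{0K}$ are given, the minimax mean integrated squared error is of order*
$$
\min\{nK,\ n^{2\beta+1}\}^{-2\beta/(2\beta+1)}.
$$

The term $nK$ counts response measurements. The term $n^{2\beta+1}$ arises because responses are observed at only $n$ ages. Theorem 1 also holds with common adjustment coefficients, so its other two terms are entirely due to the unknown scales.

**Corollary 1 (When additional responses help).** *Assume (2.1) and C1–C4.*

*(a) If $N=O(n)$, the minimax rate is $n^{-2\beta/(2\beta+1)}$ for every $K\le n^A$.*

*(b) The fully pooled rate $(nK)^{-2\beta/(2\beta+1)}$ is attainable if and only if*
$$
K=O\big(\min\{N/n,\ n^{\gamma-1}(\log n)^{\gamma(\beta+1)/\beta},\ n^{2\beta}\}\big).
$$

Both statements follow directly from (3.1). For $\beta=\gamma=2$, the minimax rate is $\min\{nK,N,n^2\log^3n\}^{-4/5}$. The number of responses that can improve its order is then $\min\{N/n,\ n\log^3n\}$.

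### 3.3 Associations Hidden by Unknown Scales

One might attribute the third term of (3.1) to differences among responses away from quantile $\tau$. It persists when there are no such differences.

**Theorem 3 (Indistinguishable signs).** *Assume C4 and $K\le n^A$. There are a law of $(W,T)$, two conditional rank distributions $H^+$ and $H^-$, and two priors on $(F_{01},\ldots,F_{0K})$ with the following properties.*

*(a) Under the prior with sign $\pm$, every response has rank distribution $H^\pm$, and every realization belongs to $\mathcal P$.*

*(b) The shared curves are $\alpha^+\ge0$ and $\alpha^-=-\alpha^+$, where*
$$
\|\alpha^+\|_{L_2}\ge c\,n^{-\gamma\beta/(2\beta+1)}(\log n)^{-\gamma(\beta+1)/(2\beta+1)}.
$$

*(c) The total variation distance between the two mixture laws of the data tends to zero.*

Thus an analyst may know the covariate law and both candidate rank distributions, yet be unable to determine the sign of the association. The proof in Section S.4 places a small oscillation in the rank distribution. Shifting the percentile scale by half a period reverses its sign. The data cannot distinguish even from odd numbers of half periods.

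### 3.4 Unknown Groups and Dependent Responses

The upper bound does not require the groups to be supplied, provided they are separated.

**Corollary 2 (Estimation after grouping).** *Suppose the responses form an unknown number of groups, each satisfying (2.1), and that C1–C3 hold. Suppose distinct group curves differ by at least $C_2(L/n)^{\beta/(2\beta+1)}$ in supremum norm, for a large constant $C_2$. Then $O(K^2)$ comparisons of preliminary curves recover the partition with probability $1-O(n^{-2\beta})$. Pooling within the estimated groups attains the upper bound of Theorem 1, with $K$ replaced by the size of the true group.*

**Remark 1 (Dependence).** Conditional independence can be relaxed in the upper bound of Theorem 1. Suppose the maximal correlation of $Y_k$ and $Y_l$, given any value of $(W,T)$, is at most a known $\varrho_{kl}\le1$, with $\varrho_{kk}=1$. The bound then holds with $K$ replaced by $K^2/\sum_{k,l}\varrho_{kl}$ in (2.6) and (3.1). Section S.3 proves this remark and Corollary 2.

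## 4 Discussion

Under the stated conditions, the value of additional responses depends on two other resources. Participants with covariates alone reveal the composition of the reference population. Participants with responses reveal the individual percentile scales. Formula (3.1) shows that more responses cannot replace either resource.

These are worst-case rates, and pooling can still improve constants when it does not improve the order. In particular, (2.2) shows that errors in $p$ have little effect when the response distributions barely depend on the predictor.

The upper bound uses discrete covariates and known smoothness constants. We have not determined the rate for a continuous predictor, for a shared curve smoother than the scales, or for superpolynomial $K$. The estimator establishes attainability, and its finite-sample performance has not been studied.

# Supplementary Material

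## S.1 Conditions and Local Polynomial Bounds

For $s>0$, let $\ell=\lceil s\rceil-1$. The norm $\|f\|_{C^s}$ is the maximum of the supremum norms of $f,\ldots,f^{(\ell)}$ and the $(s-\ell)$-Hölder constant of $f^{(\ell)}$. Fix $\beta>0$, $\gamma>1$, $A>0$ and $C_0>1$.

**C1 (Sampling).** Participants are independent and identically distributed. Responses are independent given $(W,T)$. The density of $T$ lies in $[1/C_0,C_0]$, and $p(w\mid t)\ge1/C_0$. Also, $K\le n^A$.

**C2 (Smoothness in age).** For all $k,w,y$, the functions $F_k(y\mid w,\cdot)$, $p(w\mid\cdot)$ and $\alpha$ have $C^\beta[0,1]$ norm at most $C_0$.

**C3 (Smoothness in the response).** For all $k,w,t$, the distribution $F_k(\cdot\mid w,t)$ has a density at least $1/C_0$ on $[0,1]$, and its $C^\gamma[0,1]$ norm is at most $C_0$.

**C4 (Richness of the class).** The set $\mathcal X$ has at least three elements, including a positive and a negative one. The constant $C_0$ is sufficiently large, given $\mathcal X$ and $\mathcal Z$.

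The expected Gram matrix of a window has eigenvalues of order $mu$, including at boundary ages. Its entries are sums of $m$ bounded independent variables, each with variance $O(u)$. Bernstein's inequality gives
$$
\Pr(\text{a given window is irregular})\le Ce^{-cmu}. \tag{S.1}
$$
On a regular window, $|\omega_i|\le C/(mu)$ and $\sum_i|\omega_i|\le C$. The weights reproduce polynomials of degree less than $\beta$. Conditionally on the design, C2 and C3 therefore give
$$
\|\mathbb E\widehat F_u-F\|_\infty\le Cu^\beta,\qquad
\|\mathbb E\widehat F_u\|_{C^\gamma}\le C,\qquad
\operatorname{Var}\Big\{\sum_i\omega_ig(Y_{ik})\Big\}\le\frac C{mu}\int_0^1g^2. \tag{S.2}
$$
The same bounds hold for $\widehat G_u$.

## S.2 Proof of Proposition 1

We use induction on the depth, simultaneously for all fixed $a$ and for both kinds of $G$. Recursive calls use at least $cm/L$ participants and bandwidths between $ru$ and $h_m$. Since $r$ grows as a power of $n$, these calls satisfy the hypotheses of the proposition. Write $\|V\|_2=(\mathbb EV^2)^{1/2}$.

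**Step 1: the pilot.** Apply Hoeffding's inequality on a grid of mesh $1/n$, separately to the positive and negative weights. Monotonicity extends the bounds between grid points. With probability at least $1-n^{-4\beta}$,
$$
\|\widehat F_h-F\|_\infty+\|\widehat G_h-G\|_\infty\le C\{h^\beta+(L/(mh))^{1/2}\}\le C\delta.
$$
Until Step 6, condition on such a pilot and ignore the final truncation.

The density lower bound gives $|\widehat q-q|\le C\delta$. Difference quotients with step $\sqrt\delta$ estimate $F'(q)$ and $G'(q)$ within $C\delta^{\nu/2}$. Hence $\Psi=G-\widehat\rho(F-\tau)$ satisfies
$$
\Psi(q)=\Theta,\qquad|\Psi'(q)|\le C\delta^{\nu/2}.
$$
Let $\bar\Psi=\mathbb E\widehat\Psi$. By (S.2), $\|\bar\Psi\|_{C^\gamma}\le C$ and $\|\bar\Psi-\Psi\|_\infty\le Cu^\beta\le C\delta$. Comparing difference quotients again gives
$$
|\bar\Psi(q)-\Theta|\le Cu^\beta,\qquad
|\bar\Psi'(y)|\le C\delta^{\nu/2}\quad\text{for $y$ between $q$ and $\widehat q$}. \tag{S.3}
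$$

**Step 2: depth one.** By (S.2) and (S.3), $\widehat\Psi(\widehat q)$ has variance at most $C/(mu)$ and bias at most $C(u^\beta+\delta^{1+\nu/2})$. If $u\ge h_*/r$, then $u^\beta\ge\delta^{1+\nu/4}L^{-C}$. This proves both bounds at depth one.

From now on $u<h_*/r$. In particular, $\delta\le C(mu)^{-1/2}$, so
$$
\|\widehat\Psi(\widehat q)-\Theta\|_2\le C(mu)^{-1/2}. \tag{S.4}
$$

**Step 3: frequency bands.** Put $\bar\Psi_\lambda=\psi_\lambda*(\chi_0\bar\Psi)$. For $\lambda\ge2$, all moments of $\psi_\lambda$ vanish, so $\|\bar\Psi_\lambda\|_\infty\le C\lambda^{-\gamma}$. This also holds for $\lambda=1$. Each $\bar\Psi_\lambda$ is entire, with Fourier transform supported in $[-\lambda,\lambda]$. Bernstein's inequality for such functions gives
$$
\|\bar\Psi_\lambda^{(p)}\|_\infty\le C\lambda^{p-\gamma},\qquad p\ge0, \tag{S.5}
$$
with $C$ independent of $p$.

The bands sum to $\chi_0\bar\Psi$, and $\Lambda^{-\gamma}\le C\phi_m\le Cu^\beta$. Taylor expansion and (S.3) now yield
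$$
\Theta=\bar\Psi(\widehat q)+\sum_{\lambda\le\Lambda}\sum_{p\ge1}\frac{\bar\Psi_\lambda^{(p)}(\widehat q)}{p!}(q-\widehat q)^p+O(u^\beta),
\qquad
\Big|\sum_{\lambda\le\Lambda}\bar\Psi_\lambda'(\widehat q)\Big|\le C\delta^{\nu/2}. \tag{S.6}
$$

An observation $Y$ enters $\widehat\Psi_\lambda^{(p)}(\widehat q)$ through $\int_Y^1\psi_\lambda^{(p)}(\widehat q-y)\chi_0(y)\,dy$. For $p\ge1$, integration by parts bounds the $L_2[0,1]$ norm of this function by $C\|\psi_\lambda^{(p-1)}\|_{L_2}$. By Plancherel's theorem, this is at most $C\lambda^{p-1/2}$. Thus (S.2) and (S.5) give
$$
\|\widehat\Psi_\lambda^{(p)}(\widehat q)\|_2\le C\lambda^p\{\lambda^{-\gamma}+(\lambda mu)^{-1/2}\},\qquad p\ge1. \tag{S.7}
$$
These variables are independent of all the $M_{\lambda,p}$. We compare (2.5) with (S.6) term by term.

**Step 4: linear terms.** The bias from $p=1$ is
$$
\{\mathbb E\widetilde q(u_+)-q\}\sum_{\lambda\le\Lambda}\bar\Psi_\lambda'(\widehat q)
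+\sum_{\lambda\le\Lambda:\,u_\lambda>u_+}\bar\Psi_\lambda'(\widehat q)\{\mathbb E\widetilde q(u_\lambda)-\mathbb E\widetilde q(u_+)\}.
$$
In the second sum, $u_\lambda\le u\lambda^\theta$. The induction hypothesis, (S.5) and (S.6) bound the display by
$$
Cu^\beta r^\beta\delta^{\nu/2}+Cu^\beta\sum_\lambda\lambda^{1-\gamma+\beta\theta}\le Cu^\beta.
$$
Here we used (2.3) and $r^\beta\le\delta^{-\nu/4}L^C$.

The induction hypothesis also gives $\|M_{\lambda,1}\|_2\le C\{\delta+(mu\lambda^\theta)^{-1/2}\}$. By (S.7), the sum of the linear terms has $L_2$ norm at most
$$
C\delta+C(mu)^{-1/2}\Big\{1+\delta\Lambda^{1/2}+(mu)^{-1/2}\sum_{\lambda\le\Lambda}\lambda^{(1-\theta)/2}\Big\}.
$$
We have $\delta\Lambda^{1/2}\to0$. If $\theta>1$, the last sum is bounded and $mu\ge1$. If $\theta<1$, its square is at most $C\Lambda^{1-\theta}$, whereas
$$
mu\ge m\phi_m^{1/\beta}\ge L^{-C}\delta^{-2+(\gamma-1)/\beta}.
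$$
By (2.3), $1-\theta<2-(\gamma-1)/\beta$, so $\Lambda^{1-\theta}=o(mu)$. In both cases, the linear terms have total $L_2$ norm $O\{(mu)^{-1/2}\}$.

**Step 5: higher terms.** Since $S/(mh)\le C\delta^2$, the induction hypothesis gives
$$
|\mathbb E\Delta_j^s|\le C\delta2^{-\beta j},\qquad
\|\Delta_j^s\|_2\le C\delta2^{j/2},\qquad
\Big|\sum_{j\ge1}\mathbb E\Delta_j^s-(q-\widehat q)\Big|\le Cu_+^\beta.
$$
The first bound holds for all $j$ because the increments vanish once the bandwidth has reached $u_+$.

Take $\varepsilon<\beta/4$ and write $|j|=j_1+\cdots+j_p$. For $|j|>J_\lambda$,
$$
2^{-\beta|j|}\le2^{-(\beta-\varepsilon/2)J_\lambda}2^{-\varepsilon|j|/2}.
$$
For $|j|\le J_\lambda$,
$$
2^{|j|/2}\le2^{(1+\varepsilon)J_\lambda/2}2^{-\varepsilon|j|/2}.
$$
Sum these geometric bounds, and use independence of the folds and $2^{\varepsilon J_\lambda/2}\le n^\varepsilon$. For $2\le p\le J_\lambda$, we obtain
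$$
\begin{aligned}
|\mathbb EM_{\lambda,p}-(q-\widehat q)^p|&\le(C_\varepsilon\delta)^p\{n^\varepsilon2^{-\beta J_\lambda}+u_+^\beta/\delta\},\\
\|M_{\lambda,p}\|_2&\le(C_\varepsilon\delta)^pn^\varepsilon2^{J_\lambda/2}.
\end{aligned} \tag{S.8}
$$
The term $u_+^\beta/\delta$ comes from replacing each of the $p$ full fold means by $q-\widehat q$. The bounds also hold for $p>J_\lambda$, since then $M_{\lambda,p}=0$ and $|q-\widehat q|^p\le2^{-\beta J_\lambda}(2^\beta C\delta)^p$.

The constant $C_\varepsilon$ depends on the smaller depths but not on the current $c_\Lambda$. Choose $c_\Lambda=\min(1,\varepsilon/C_\varepsilon)$. For $\lambda\le\Lambda$,
$$
\sum_{p\ge2}\frac{(C_\varepsilon\lambda\delta)^p}{p!}\le C(\lambda\delta)^2n^\varepsilon,
\qquad \lambda\delta\le L,\qquad\lambda^{2-\gamma}\delta\le L\delta^\nu. \tag{S.9}
$$
There are $O(L)$ bands. By (2.4), (S.5), (S.8) and (S.9), the total bias from $p\ge2$ is at most
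$$
C\sum_{\lambda\le\Lambda}\{n^{2\varepsilon}\lambda^{2-\gamma}\delta^22^{-\beta J_\lambda}+n^\varepsilon\lambda^{2-\gamma}\delta u_+^\beta\}
\le Cu^\beta\{Ln^{-\varepsilon}+L^Cn^\varepsilon\delta^{3\nu/4}\}.
$$
This is $o(u^\beta)$ for small $\varepsilon$.

Let $V_\lambda$ be the sum of the terms with $p\ge2$ in band $\lambda$. It vanishes if $J_\lambda=0$. Otherwise, minimality in (2.4) gives
$$
2^{J_\lambda}\le2n^{3\varepsilon/\beta}(\lambda^{2-\gamma}\delta^2)^{1/\beta}/u.
$$
Combine this with (S.7)–(S.9), $m\le CL\delta^{-2-1/\beta}$ and $1/u\le(L/\delta)^{\gamma/\beta}$:
$$
\begin{aligned}
mu\|V_\lambda\|_2^2
&\le Cn^{(4+3/\beta)\varepsilon}(\lambda\delta)^4(\lambda^{2-\gamma}\delta^2)^{1/\beta}\{m\lambda^{-2\gamma}+(\lambda u)^{-1}\}\\
&\le L^Cn^{(4+3/\beta)\varepsilon}\{(\lambda^{2-\gamma}\delta)^{2+1/\beta}+\delta(\lambda\delta)^{3+(2-\gamma)/\beta}\}.
\end{aligned}
$$
The last exponent is positive because $\gamma\le2\beta+1$. By (S.9), the right side is at most $L^Cn^{(4+3/\beta)\varepsilon}\delta^\nu$. For small $\varepsilon$, depending only on $\beta$ and $\gamma$, it tends to zero as a power of $n$. Hence $\sum_\lambda\|V_\lambda\|_2=o\{(mu)^{-1/2}\}$.

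Together with (S.4), (S.6) and Step 4, this proves both bounds conditionally on a good pilot.

**Step 6: truncation.** On a good pilot, the untruncated estimator has bounded second moment. Truncation at $n^\beta$ therefore changes its mean by $O(n^{-\beta})$ and does not increase its squared error. Bad pilots contribute $O(n^{-3\beta})$ to the bias and $O(n^{-2\beta})$ to the squared error. Since $u\ge1/n$, the induction is complete. ∎

## S.3 Proofs of the Upper Bounds

**Theorem 1.** Fix $t$. The recursion involves at most $L^C$ deterministic subsets of participants, each of size at least $n/L^C$. By (S.1), all their windows with bandwidth at least $r/n$ are regular, except with probability $O(e^{-n^c})$. Also $r/n=o(h_n)$, because $\nu\le2\beta$. On this event, $U\le h_n$ exists and all required windows are regular. The complementary event is negligible because $\widehat\alpha$ is bounded.

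Since $nu\ge1$, (S.1) gives $\Pr(U>2^ju)\le C\exp(-c2^j)$. Thus $\mathbb EU^{2\beta}\le Cu^{2\beta}$. Given the design, the $K$ estimators are independent. By Proposition 1, their average estimates $\bar\Theta$ with conditional mean squared error at most
$$
C\{U^{2\beta}+(nKU)^{-1}\}.
$$
By (2.6), its expectation is $O(u^{2\beta})$.

The local polynomial estimator of $p(w\mid t)$ has mean squared error $O(N^{-2\beta/(2\beta+1)})$, by the argument for (S.1) and (S.2). All factors in (2.2) and their estimates lie in $[0,1]$. Therefore
$$
\mathbb E\{\widehat\alpha(t)-\alpha(t)\}^2
\le C\{(nK)^{-2\beta/(2\beta+1)}+N^{-2\beta/(2\beta+1)}+\phi_n^2+n^{-2\beta}\}.
$$
Finally, $\phi_n^2\asymp\{n^\gamma L^{\gamma(\beta+1)/\beta}\}^{-2\beta/(2\beta+1)}$, and capping $\gamma$ at $2\beta+1$ leaves $n_{\rm eff}$ unchanged. ∎

**Theorem 2.** We use a pooled local polynomial quantile fit, in the manner of Chaudhuri (1991). Fix $w$ and $t$, and put $v(\cdot)=Q_{R_k}(\tau\mid w,\cdot)$, which is common to all $k$. Start from a bandwidth $u\asymp\max\{(nK)^{-1/(2\beta+1)},1/n\}$ and double it to obtain a regular full-sample window of bandwidth $U$. As above, $\mathbb EU^{2\beta}\le Cu^{2\beta}$, and the event that no such window exists is negligible.

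Let $a_0$ be the Taylor coefficient vector, so that $B_i^\top a_0=v(T_i)+O(U^\beta)$. Let $S(a)$ be the average, over this window and all responses, of
$$
B_i\{\mathbf 1(R_{ik}\le B_i^\top a)-\tau\}.
$$
Choose $\widehat a$ to minimize $|S(a)|$ on a fixed ball containing every possible $a_0$.

The rank densities lie in $[C_0^{-2},C_0^2]$, and $v$ is bounded away from zero and one. Hence, on this ball and given the design,
$$
\mathbb ES(a)=\Gamma_a(a-a_0)+O(U^\beta),\qquad\Gamma_a\succeq cI.
$$
It follows that $|\widehat a-a_0|\le C\{U^\beta+\sup_a|S(a)-\mathbb ES(a)|\}$.

The summands are independent and form bounded VC classes of fixed dimension. Symmetrization and the entropy maximal inequality bound the second moment of the supremum by a constant over the number of summands (van der Vaart and Wellner, 1996, Sections 2.3 and 2.14). This is $C/(nKU)$. Thus $B(0)^\top\widehat a$ estimates $v(t)$ with mean squared error $O(u^{2\beta})$. Taking the contrast between $w_1$ and $w_0$ finishes the proof. ∎

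**Corollary 2.** For each response, insert the full-sample pilots $\widehat G_h(\widehat q)$ and a local polynomial estimate of $p$ with bandwidth $h=h_n$ into (2.2). The concentration argument of Step 1 allows any fixed polynomial failure probability. So, with probability $1-O(n^{-2\beta})$, all $K$ preliminary curves have error at most $C\delta$ at every $t\in\{0,1/n,\ldots,1\}$.

Between grid points, the true curves change by $O(n^{-\min(\beta,1)})=o(\delta)$. Join two responses when their preliminary curves differ by at most $2C\delta$ throughout the grid. For large $C_2$, this recovers the partition. The pooled estimators then coincide with those for the true groups. The failure event adds $O(n^{-2\beta})$ to the risk. ∎

**Remark 1.** The maximal correlation between two vectors formed from independent pairs equals the largest maximal correlation of a pair (Witsenhausen, 1975). Given the design, the estimators for responses $k$ and $l$ therefore have covariance at most $C\varrho_{kl}\{U^{2\beta}+(nU)^{-1}\}$. Summing these covariances in the proof of Theorem 1 gives the claim. ∎

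## S.4 Proof of Theorem 3

Here $\gamma>1$ is not capped. By C4, there is a law $p_0$ on $\mathcal X$ with full support and mean zero. Let $X\sim p_0$, let $Z$ and $T$ be uniform, and let all three be independent.

**Construction.** Fix $a>0$ with $[\tau-3a,\tau+3a]\subset(0,1)$. Choose smooth functions as follows.

- The function $\chi$ is supported in $(0,1)$ and equals one on $[\tau-3a,\tau+3a]$.
- The function $g$ is supported in $[-a,a]$ and equals one near zero.
- The function $\varsigma$ equals one near zero and satisfies $\varsigma(s+1)=-\varsigma(s)$.
- The functions $\zeta_0,\zeta_1$ have period one, take values in $[0,1]$, and vanish near the integers. Also, $\zeta_0\not\equiv0$ and $\zeta_1=1$ on the support of $\zeta_0$.

Let $h=h_n$ and $\delta=h^\beta$. For a large constant $C_3$ and small constants $c_1\le1/2$ and $c_2$, set
$$
D=\lceil C_3L\rceil,\qquad b=c_1\delta/D,\qquad\kappa=c_2b^\gamma.
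$$
Define
$$
H^\pm(v\mid w,t)=v\mp x\kappa\zeta_0(t/h)\,g(v-\tau)\,\varsigma\{(v-\tau)/b\}.
$$
These are distribution functions with densities $1+O(b^{\gamma-1})$. They average to the uniform distribution over $X$. Since $\kappa=o(b)$, their $\tau$th quantiles are exactly $\tau\pm x\kappa\zeta_0(t/h)$. Thus (2.1) holds with
$$
\alpha^\pm(t)=\pm\kappa\zeta_0(t/h),\qquad z^\top\xi_k=\tau.
$$
As $\kappa\asymp(\delta/L)^\gamma$, this proves (b).

Partition $[0,1]$ into $1/h$ cells of length $h$. On cell $j$, set
$$
F_{0k}(y\mid t)=y+\eta_{kj}\zeta_1(t/h)\chi(y),\qquad
F_k(y\mid w,t)=H^\pm\{F_{0k}(y\mid t)\mid w,t\}.
$$
Let the variables $\eta_{kj}/b$ be independent and binomial$(D,1/2)$, conditioned to be even under $+$ and odd under $-$. Then $0\le\eta_{kj}\le c_1\delta$. The two priors have equal moments of every order below $D$, because
$$
\sum_{i=0}^D(-1)^i\binom Di i^l=0\qquad(0\le l<D).
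$$

Wherever the oscillating term is nonzero, $F_{0k}(y\mid t)=y+\eta_{kj}$. The parity of $\eta_{kj}/b$ cancels the sign in $H^\pm$. Under both priors, the conditional distribution function on a cell is therefore the same function of $\eta=\eta_{kj}$:
$$
y+\eta\zeta_1(t/h)\chi(y)-x\kappa\zeta_0(t/h)\,g(y+\eta-\tau)\,\varsigma\{(y-\tau)/b\}. \tag{S.10}
$$
Its difference from $y$ has $C^\gamma$ norm $O(\delta+c_2)$ in the response and $C^\beta$ norm $O(c_1+\kappa/\delta)$ in age. Its density tends uniformly to one. Also, $\|\alpha^\pm\|_{C^\beta}=O(\kappa/\delta)\to0$. This proves (a).

**Distance between the mixtures.** Let $f_\eta$ be the density of (S.10). For a fixed integer $P\ge2$, its Taylor polynomial in $\eta$ is
$$
\widetilde f_\eta=f_0+\sum_{l=1}^{P-1}\eta^lg_l.
$$
Each $g_l$ is uniformly bounded, because $\kappa/b\to0$, and integrates to zero in $y$. Moreover, $\|f_\eta-\widetilde f_\eta\|_\infty\le C\delta^P$ on the support of the priors. Thus $\widetilde f_\eta$ is a density there. Replacing $f_\eta$ by $\widetilde f_\eta$ changes the law of all the data by $O(nK\delta^P)$ in total variation. Choose $P$ so that this tends to zero.

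With probability tending to one, every cell contains at most $2nh$ participants with responses. Condition on such a design. For one response and one cell, let
$$
\mathcal L(\eta)=\prod_i\frac{\widetilde f_\eta}{f_0}(Y_{ik}\mid W_i,T_i)=\sum_l\mathcal L_l\eta^l.
$$
Let $\mathbb E_0$ denote expectation under the densities $f_0$. For complex $|\eta|\le\delta$, the factors are independent, have mean one, and lie within $C\delta$ of one. Hence
$$
\mathbb E_0|\mathcal L(\eta)|^2\le(1+C\delta^2)^{2nh}\le n^C,
$$
because $nh\delta^2\le L$. For large $n$, this exponent does not depend on $C_3$. Cauchy's formula gives $\mathbb E_0|\mathcal L_l|\le n^C\delta^{-l}$.

All terms of degree below $D$ cancel between the priors. The $L_1$ distance between the two mixtures for this response and cell is at most
$$
2n^C\sum_{l\ge D}c_1^l\le4n^C2^{-D}.
$$
Given the design, the $K/h$ response–cell pairs are independent. The total distance is thus at most $4(K/h)n^C2^{-D}$, which tends to zero for large $C_3$. The ages and covariates have the same law under both priors. This proves (c). ∎

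## S.5 Proofs of the Lower Bounds in Theorems 1 and 2

Theorem 3 and the two-hypothesis testing bound give a risk of at least $c\|\alpha^+-\alpha^-\|_{L_2}^2$. This is the rate corresponding to the third term of (3.1).

For the other terms, divide $[0,1]$ into cells $I_j$ of length $u$. For $\sigma\in\{0,1\}^{1/u}$ and a small constant $c_3$, put
$$
\pi_\sigma(t)=c_3u^\beta\sum_j\sigma_j\mathbf 1(t\in I_j)\zeta_1(t/u).
$$
We use Assouad's lemma (Tsybakov, 2009, Theorem 2.12) in the following form. If the data laws for every two neighboring values of $\sigma$ are within $1/2$ in total variation, then the minimax integrated squared error for $\pi_\sigma$ is at least $cu^{2\beta}$.

**The terms $nK$ and $n^{2\beta+1}$.** Use the design of Section S.4 and set
$$
F_k(y\mid w,t)=y-x\pi_\sigma(t)\chi(y).
$$
Then $F_{0k}(y\mid t)=y$, $\alpha=\pi_\sigma$ and $z^\top\xi_k=\tau$. These laws belong to $\mathcal P$ for small $c_3$.

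Neighboring laws have Kullback–Leibler divergence at most $Cc_3^2nKu^{2\beta+1}$. By Pinsker's inequality, we may take $u\asymp(nK)^{-1/(2\beta+1)}$. Their total variation distance is also at most $nu$, since they agree unless a participant with responses falls in the changed cell. So we may also take $u=1/(2n)$.

These choices give the two required bounds. The scales are the same throughout this family, so this also proves the lower bound in Theorem 2.

**The term $N$.** We keep the response distributions fixed and vary only the population composition. Since $|\mathcal X|\ge3$, there is a nonzero vector $d$ with $\sum_xd_x=\sum_xxd_x=0$. We claim that some matrix $V$, indexed by $\mathcal X$, satisfies
$$
V_{xx}=0,\qquad(Vp_0)_x=0,\qquad(Vd)_x=x\qquad(x\in\mathcal X).
$$
For $x=0$, take a zero row. For $x\ne0$, it suffices that $p_0$ and $d$ be linearly independent on $\mathcal X\setminus\{x\}$. If they were not, $\sum_{x'}d_{x'}=0$ would give $d=c(p_0-e_x)$, where $e_x$ is a coordinate vector. Then $\sum_{x'}x'd_{x'}=-cx=0$ would force $d=0$. This proves the claim.

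Fix a small $s>0$, so that the points $q_x=\tau+sx$ lie where $\chi=1$. Choose smooth functions $\chi_x$ supported in $(0,1)$ with $\chi_x(q_{x'})=\mathbf 1(x=x')$. For a sufficiently small fixed $s'>0$, set
$$
F_k(y\mid x',z,t)=y-sx'\chi(y)+s'\sum_xV_{xx'}\chi_x(y),
\qquad
\Pr(X=x\mid T=t)=p_0(x)+\pi_\sigma(t)d_x.
$$
Let $T$ be uniform, and let $Z$ be uniform and independent of $(X,T)$.

The zero diagonal of $V$ makes $q_x$ the $\tau$th response quantile given $X=x$. Since $\mathbb E(X\mid T)=0$,
$$
Q_{R_k}(\tau\mid x,z,t)=F_{0k}(q_x\mid t)=\tau+x\{s+s'\pi_\sigma(t)\}.
$$
For small $s$, $s'$ and $c_3$, these laws belong to $\mathcal P$, with $\alpha=s+s'\pi_\sigma$ and $z^\top\xi_k=\tau$.

The law of the responses given $(W,T)$ does not depend on $\sigma$. Neighboring data laws therefore have Kullback–Leibler divergence at most $Cc_3^2Nu^{2\beta+1}$, whatever the value of $K$. Taking $u\asymp N^{-1/(2\beta+1)}$ gives a risk of at least $cN^{-2\beta/(2\beta+1)}$.

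The largest of the four lower bounds is of order $n_{\rm eff}^{-2\beta/(2\beta+1)}$. Every construction has $z^\top\xi_k=\tau$, which completes the proof of Theorem 1. ∎
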